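# Sharp bounds and attainable patterns for binned autocorrelations of point-process time series

Claude

*Autonomous unpublished manuscript*

## Abstract

The binned autocorrelogram of a point-process time series is meant to reproduce the autocorrelation pattern of the latent log-intensities. This article determines how far its population version can depart from that pattern, for stationary Cox processes with log-Gaussian intensities. We find the best possible bounds on a binned autocovariance in terms of the two bin dispersions and the maximal correlation $r$ between the latent fields. It follows that the autocorrelation based on $d$ bins is at most $r\{1+(d-1)r^2/2\}^{1/2}$. This is sharp even for one-factor models, where $r$ is the true autocorrelation. We then characterize, up to scale and closure, the finite sequences of matrices that occur as binned autocovariances. For separable models with one bin, we also characterize the closure of the set of maps that take latent to binned autocorrelations. If the latent variance may be arbitrarily large, an autoregressive model can imitate a moving-average or seasonal pattern to any accuracy. For separable models with a given variance bound, a positive autocorrelation is at worst squared, up to a constant factor.

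*Key Words:* Aggregation; Cox process; Gebelein's inequality; maximal correlation; model identification

*MSC classification:* 62M10, 60E15

## 1 Introduction

Records of events such as bicycle rentals or street crimes can be cut into daily pieces and studied as time series of point processes. The usual model for such data is the log-Gaussian Cox process (Møller et al., 1998; Brix and Diggle, 2001), in which all serial dependence comes from an unobserved Gaussian field. Gervini (2025) proposed an autocorrelogram for these series. The events are counted in a few bins, and the logarithmic formula that recovers latent covariances from point-wise moments is applied to the moments of the bin counts. Trends and seasonality were later treated by Gervini and Kopischke (2026).

Logarithms do not commute with integration over a bin, so this autocorrelogram does not estimate the true one. Gervini (2025) points this out, notes that model identification only requires the two to decay in a similar way, and verifies by simulation that they do for some one-factor models. A general question remains. Which autocorrelograms can binning produce, and what do they imply about the latent series?

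We are not aware of earlier work on this question, although its ingredients are familiar. Matching a lognormal law to two moments of an aggregate goes back to Fenton (1960), and Shirota and Gelfand (2016) use the multivariate version for binned Cox processes. Geostatisticians know that the entry-wise logarithm can destroy positive definiteness (Matheron, 1989).

For ordinary autocorrelations, three classical results give the answer. Gebelein (1941) showed that transforming Gaussian variables cannot increase their maximal correlation. Autocovariance sequences are exactly the nonnegative definite ones (Brockwell and Davis, 1991). And an instantaneous transformation of a Gaussian series acts on its autocorrelations through a power series with nonnegative coefficients (Granger and Newbold, 1976; cf. Schoenberg, 1942).

None of these statements holds for binned autocorrelations, and in this paper we find a sharp replacement for each. After reviewing the model (Section 2), we give the bounds (Section 3), describe the attainable patterns (Section 4), and apply the results to autoregressive models (Section 5). Proofs are in the Supplementary Material that follows the references.

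## 2 Background on log-Gaussian Cox time series

Let $\{X_t\}$ be point processes on a bounded region $R$ of the line or the plane, with random intensities $\Lambda_t=\exp(G_t)$. By a *model* we mean a series that satisfies the following assumptions, taken from Gervini (2025).

**A1** Given the $\Lambda_t$s, the $X_t$s are independent Poisson processes. The $G_t$s are measurable, jointly Gaussian and stationary in $t$, with mean $\mu(s)$ and autocovariances $\gamma_k(s,s')=\operatorname{cov}\{G_t(s),G_{t+k}(s')\}$.

**A2** The functions $\mu$ and $\gamma_k$ are bounded, and $\|\gamma_k\|_\infty\to0$ as $k\to\infty$.

Write $v_0(s)=\gamma_0(s,s)$ for the latent variance and $\nu=\exp(\mu+v_0/2)$ for the mean intensity. The true, or functional, autocorrelation at lag $k$ (see Mestre et al., 2021) is
$$\tilde\rho_k=\|\gamma_k\|_2/\|v_0\|_1\in[0,1].$$

Partition $R$ into bins $R_1,\dots,R_d$ of positive measure, and let $\pi_j$ be the probability on $R_j$ with density proportional to $\nu$. The binned autocovariances and autocorrelations are
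$$\Gamma_{k,ij}=\log\iint e^{\gamma_k}\,d\pi_i\,d\pi_j,\qquad \rho_k=\frac{\|\Gamma_k\|_F}{\operatorname{tr}\Gamma_0},\tag{1}$$
where $\|\cdot\|_F$ is the Frobenius norm. Under A1 and A2, the sample versions computed from the bin counts converge in probability to these quantities (Gervini, 2025, Theorem 2).

We call $a_j=\Gamma_{0,jj}$ the *dispersion* of bin $j$, because $e^{a_j}-1$ is the squared coefficient of variation of $\int_{R_j}\Lambda_t$. Clearly $0\le a_j\le\|v_0\|_\infty$. We always assume that some $a_j$ is positive.

Let $H_t$ be the closed linear span of the variables $G_t(s)-\mu(s)$, $s\in R$. The *maximal correlation* $r_k$ is the supremum of the correlations between nonzero elements of $H_t$ and $H_{t+k}$.

A model is *separable* if $\gamma_k=\theta_k\gamma_0$ for a scalar autocorrelation sequence $\{\theta_k\}$. In that case $r_k=|\theta_k|$ and $\tilde\rho_k=|\theta_k|\tilde\rho_0$. The simplest instance is the *one-factor* model
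$$G_t(s)=\mu(s)+U_t\,\phi(s),\tag{2}$$
where $\{U_t\}$ is a standardized Gaussian series with autocorrelations $\theta_k\to0$. For this model $r_k=\tilde\rho_k=|\theta_k|$.

In our constructions we specify only the centered field $G_t-\mu$. Any mean intensity $\nu$ bounded away from zero and infinity, for instance a constant, is then obtained by setting $\mu=\log\nu-v_0/2$. The *mass* of a piece of $R_j$ means its $\pi_j$-probability.

## 3 Bounds for binned autocorrelations

If $G_t-\mu$ is constant on each bin, then $|\Gamma_{k,ij}|\le r_k\sqrt{a_ia_j}$. The first theorem shows exactly when this inequality survives aggregation. For $a\ge b\ge0$ and $0\le r\le1$, define
$$\Psi_r(a,b)=\Psi_r(b,a)=\begin{cases}r\sqrt{ab}, & b\ge r^2a,\\[4pt] \log\Big\{1+\sqrt{(e^{r^2a}-1)(e^{b}-1)}\Big\}, & b<r^2a.\end{cases}$$

**Theorem 1.** *Under A1 and A2, for all $k\ge0$ and all $i,j$,*
$$-r_k\sqrt{a_ia_j}\;\le\;\Gamma_{k,ij}\;\le\;\Psi_{r_k}(a_i,a_j).$$
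*For $k\ge1$, $i\ne j$, and any prescribed $a_i,a_j>0$ and $r_k\in[0,1)$, each bound is attained by a one-factor $\mathrm{AR}(1)$ model.*

Since $u\mapsto\log\log(1+e^u)$ is strictly concave, $\Psi_r(a,b)>r\sqrt{ab}$ whenever $0<b<r^2a$. So binning never exaggerates a negative association. It can exaggerate a positive one precisely when the two dispersions differ by a factor greater than $r_k^{-2}$.

The standard Gaussian inequalities give less. When $a_i=a_j=a$, Gebelein's inequality bounds $\Gamma_{k,ij}/a$ by $a^{-1}\log\{1+r_k(e^a-1)\}$, which tends to one as $a$ grows if $r_k>0$. Hypercontractivity (Nelson, 1973) combined with Hölder's inequality gives $2r_k/(1+r_k)$. Theorem 1 gives $r_k$.

We now turn to $\rho_k$. Let $a_{\min}$ and $a_{\max}$ be the smallest and largest dispersions, and let $\kappa(x)=(e^x-1)/x$, with $\kappa(0)=1$.

**Theorem 2.** *Under A1 and A2, for $k\ge1$ we have:*

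1. *If $a_{\min}\ge r_k^2\,a_{\max}$, and in particular if $d=1$, then $\rho_k\le r_k$.*

2. *In all cases*
$$\rho_k^2\le r_k^2+\frac{d-1}{2}\,r_k^4.$$
*For every $d$ and every series $\{U_t\}$ in (2), the right-hand side is the supremum of $\rho_k^2$ over bounded functions $\phi$.*

3. *In all cases*
$$\rho_k^2\le r_k^2\,\frac{1+\kappa(r_k^2a_{\max})}{2}.$$
*The supremum of $\rho_k^2$ over all $d$ and all models with $\|v_0\|_\infty\le\sigma^2$ is $\{1+\kappa(\sigma^2)\}/2$, and it is approached by one-factor $\mathrm{AR}(1)$ models.*

Thus $\rho_k$ can exceed one. Its supremum for $d$ bins is $\sqrt{(d+1)/2}$, which equals $\sqrt3$ for the five bins that Gervini (2025) uses for temporal data, and $\sqrt5$ for the nine used for spatial data. By part 3, values above one occur under any variance bound, however small.

There is also a positive consequence. Suppose $G_t=\mu+\mathbf U_t^T\boldsymbol\phi$ with finitely many orthonormal functions $\boldsymbol\phi$, and that $\boldsymbol\Sigma_0=\operatorname{cov}(\mathbf U_t)$ is nonsingular. Then $r_k\le\tilde\rho_k\operatorname{tr}\boldsymbol\Sigma_0/\lambda_{\min}(\boldsymbol\Sigma_0)$, so $\rho_k=O(\tilde\rho_k)$. In these models the binned autocorrelogram never decays more slowly than the true one.

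Inverting Theorem 1 gives a coefficient that cannot overstate the latent dependence. Suppose all dispersions are positive. With $a=\max(a_i,a_j)$, $b=\min(a_i,a_j)$ and $\tau=\Gamma_{k,ij}$, let
$$q_{k,ij}=\begin{cases}|\tau|/\sqrt{ab}, & \tau\le b,\\[6pt] \left[\dfrac1a\log\left\{1+\dfrac{(e^\tau-1)^2}{e^b-1}\right\}\right]^{1/2}, & \tau>b.\end{cases}$$

**Corollary 1.** *Under A1 and A2, if $a_{\min}>0$ and $k\ge1$, then $q_k:=\max_{i,j}q_{k,ij}\le r_k$. Among functions of $(a_i,a_j,\Gamma_{k,ij})$ that are lower bounds for $r_k$ in every model, $q_{k,ij}$ is the largest.*

The coefficient $q_k$ lies in $[0,1]$ and vanishes exactly when $\rho_k$ does. It is a continuous function of $(\Gamma_0,\Gamma_k)$, so its plug-in estimator is consistent. In model (2) it equals $\tilde\rho_k$ as soon as $\phi$ is a nonzero constant on one of the bins.

## 4 Attainable autocorrelograms

### 4.1 General models

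Theorem 1 concerns one entry at a time. We now ask what joint restrictions hold across bins and lags. Fix $K\ge0$. For real $d\times d$ matrices $T_0,\dots,T_K$ with $T_0$ symmetric, consider two conditions.

**C1** $T_{k,ij}\le(T_{0,ii}+T_{0,jj})/2$ for all $(k,i,j)$ other than the diagonal positions of $T_0$.

**C2** There is a stationary $d$-variate series whose autocovariance matrices $S_k$ satisfy $T_{k,ij}\ge S_{k,ij}$ for all $i,j$ and $0\le k\le K$.

**Theorem 3.** *Fix the bins and $K$. Then:*

1. *Under A1 and A2, $(\Gamma_0,\dots,\Gamma_K)$ satisfies C1 and C2.*

2. *If $(T_0,\dots,T_K)$ satisfies C1 and C2 with strict inequalities, then for every sufficiently large $L$ there is a model with $\Gamma_k=LT_k$ for $0\le k\le K$.*

3. *The closure of the set of all normalized sequences $(\Gamma_0,\dots,\Gamma_K)/\operatorname{tr}\Gamma_0$ is the convex set defined by C1, C2 and $\operatorname{tr}T_0=1$.*

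Positive definiteness therefore survives only as an entry-wise lower bound. Condition C1 follows from the Cauchy–Schwarz inequality and holds for any Cox process with finite second moments. It describes the logarithmic limit of the positive semidefinite cone (Yu, 2015).

Condition C2 reflects the log-Gaussian assumption. It implies $\mathbf w^T\Gamma_0\mathbf w\ge0$, where $w_j$ is the share of $\int_R\nu$ that falls in bin $j$. In contrast, a Cox process that merely redistributes a fixed total intensity has $\sum_{i,j}w_iw_je^{\Gamma_{0,ij}}=1$. By Jensen's inequality it then has $\mathbf w^T\Gamma_0\mathbf w<0$, unless $\Gamma_0=0$.

For the autocorrelogram itself, the upper bound is essentially the only restriction, even if the true autocorrelogram is known to any given accuracy.

**Corollary 2.** *Take any model, any $\eta>0$, and any $x_1,\dots,x_K$ in the interval $(0,\sqrt{(d+1)/2})$. There is a second model, with the same mean intensity and the same log-intensities outside a set of measure less than $\eta$, such that $\rho_k=x_k$ for $1\le k\le K$. Its true autocorrelations differ from the original ones by less than $\eta$ at every lag.*

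This is why the bounds of Section 3 involve $r_k$ rather than $\tilde\rho_k$.

### 4.2 Separable models

In a separable model $\Gamma_k=F(\theta_k)$, where
$$F_{ij}(\theta)=\log\iint e^{\theta\gamma_0}\,d\pi_i\,d\pi_j.$$
So the same distortion is applied at every lag. For $d=1$ we have $\rho_k=|\psi(\theta_k)|$, where $\psi=F/F(1)$ will be called the *transfer function*.

**Theorem 4.** *The uniform closure of the set of one-bin transfer functions consists exactly of the continuous convex functions $\psi$ on $[-1,1]$ such that*
$$\psi(0)=0,\qquad\psi(1)=1,\qquad\psi(-\theta)\le\psi(\theta)\quad\text{for }0\le\theta\le1.$$
*Moreover, given such a $\psi$, any bins, any autocorrelation sequence $\theta_k\to0$ and any $\eta>0$, there is a separable model with $\gamma_k=\theta_k\gamma_0$ and $\sup_k\big|\rho_k-|\psi(\theta_k)|\big|<\eta$.*

The models constructed for Theorems 3 and 4 have large latent variances. The next result gives the exact extent to which a variance bound limits the attenuation. Let $f(x)=e^x-1-x$, and let $B$ be the matrix with entries $B_{ij}=\iint\gamma_0\,d\pi_i\,d\pi_j$.

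**Theorem 5.** *For a separable model satisfying A1 and A2, we have:*

1. *If $\|v_0\|_\infty\le\sigma^2$ and $\theta_k\ge0$, then*
$$\rho_k\ge\frac{1}{\sqrt d}\,\frac{f(\theta_k\sigma^2)}{f(\sigma^2)}.$$
*For given $d$, $\sigma^2$ and $\{\theta_k\}$, the right-hand side is the infimum of $\rho_k$ over such models.*

2. *There is a constant $c>0$ such that, as $k\to\infty$, $\rho_k=\{c+o(1)\}|\theta_k|$ if $B\ne0$, and $\rho_k=\{c+o(1)\}\theta_k^2$ if $B=0$.*

Since $f(\theta_k\sigma^2)\ge\theta_k^2\sigma^4/2$, part 1 says that a positive autocorrelation is at worst squared, up to a factor that depends on $d$ and $\sigma^2$. Part 2 is the counterpart of the familiar effect of a missing linear term in a Hermite expansion (Granger and Newbold, 1976).

## 5 Applications to autoregressive models

### 5.1 A sinusoidal one-factor model

The simulations of Gervini (2025) use model (2) on $[0,1]$, with constant $\mu$ and $\phi(s)=\sqrt2\sin(2\pi s)$. Take $\theta_k=\alpha^k$ with $0<\alpha<1$.

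With five equal bins, $\phi$ is positive inside the first bin, so $B\neq0$. By Theorem 5, $\rho_k$ is positive at every lag and decays at the correct rate $\alpha^k$. With one bin, $B=0$ by symmetry. Then $\rho_k$ decays like $\alpha^{2k}$, so the autocorrelogram has an autoregressive tail with the wrong coefficient.

Now keep $d=5$ and $\alpha=0.75$, and let $\phi$ vary. The true value $\tilde\rho_1$ stays at $0.75$, while by Theorem 2 the supremum of $\rho_1$ is about $1.09$.

### 5.2 Misleading patterns

Consider separable $\mathrm{AR}(1)$ models, for which $\tilde\rho_k$ is proportional to $|\alpha|^k$. By Theorem 4, for any number of bins, each of the following binned autocorrelograms can be approached uniformly in $k$.

| Coefficient | $\psi(\theta)$ | Limit of $\rho_k$, $k\ge1$ | Apparent model |
|---|---|---|---|
| $\alpha>0$ | $(\theta-\alpha^2)_+/(1-\alpha^2)$ | $\alpha/(1+\alpha)$ at lag 1, then zero | $\mathrm{MA}(1)$ |
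| $\alpha>0$ | $(\theta_+)^m$, $m>1$ | $\alpha^{mk}$ | $\mathrm{AR}(1)$ with coefficient $\alpha^m$ |
| $\alpha<0$ | $\theta_+$ | $\alpha^k$ at even lags, zero at odd lags | seasonal $\mathrm{AR}(1)$ of period 2 |

With one bin and $\alpha>0$, the function $\psi$ is nondecreasing on $[0,1]$, so $\rho_k$ cannot increase with $k$. With two bins it can. In model (2), let $\phi=\sqrt L$ on $R_1$. On $R_2$, let $\phi=2\sqrt L$ on a piece of mass $e^{-25L/12}$ and $\phi=-\sqrt L$ elsewhere. For $0\le\theta\le1$, as $L\to\infty$,
$$F_{11}(\theta)/L=\theta,\qquad F_{22}(\theta)/L\to\theta,\qquad F_{12}(\theta)/L\to\max(-\theta,\;2\theta-25/12).$$
For $\alpha=5/6$ this gives $\rho_1\to5\sqrt{10}/24\approx0.659$ and $\rho_2\to25/36\approx0.694$. The largest spike appears at lag 2.

## 6 Discussion

The results identify conditions under which a binned autocorrelogram can be read in the usual way. If the bin dispersions are within a factor $r_k^{-2}$ of one another, it does not overstate the maximal correlation. If the model is separable with nonnegative autocorrelations, it vanishes at the correct lags. If also $B\ne0$, it has the correct asymptotic rate of decay. Without structural assumptions or a variance bound, its first $K$ values can form essentially any pattern.

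The worst distortions come from small regions where the log-intensity is highly variable. Comparing several partitions is therefore a sensible precaution, and $q_k$ gives a lower bound that remains valid when such regions are present.

All our statements concern population quantities. In the extremal models the counts are heavy-tailed, and sample autocorrelograms may approach their limits slowly. We have not studied that effect. It also remains open to describe the attainable sequences $(\Gamma_0,\dots,\Gamma_K)$ exactly under a fixed variance bound.

## Supplementary Material

### S.1 Proof of Theorem 1 and Corollary 1

We start from the tensor expansion that underlies the usual proof of Gebelein's inequality. The improvement comes from (S2) below.

Write $r=r_k$ and $h_t(s)=G_t(s)-\mu(s)\in H_t$. For $n\ge1$ define the Bochner integrals
$$m_n=\int h_t(s)^{\otimes n}\,\pi_i(ds),\qquad m_n'=\int h_{t+k}(s)^{\otimes n}\,\pi_j(ds).$$
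Then $\|m_n\|^2=\iint\gamma_0^n\,d\pi_i\,d\pi_i$, and likewise for $m_n'$ with $\pi_j$. The orthogonal projection $P:H_t\to H_{t+k}$ has norm $r$, so
$$\Big|\iint\gamma_k^n\,d\pi_i\,d\pi_j\Big|=|\langle P^{\otimes n}m_n,m_n'\rangle|\le r^n\|m_n\|\,\|m_n'\|.\tag{S1}$$

*Lower bound.* Jensen's inequality gives $\Gamma_{k,ij}\ge\iint\gamma_k\,d\pi_i\,d\pi_j$. It also gives $\|m_1\|^2\le a_i$ and $\|m_1'\|^2\le a_j$. Now apply (S1) with $n=1$.

*Upper bound.* For $0\le u\le1$ the function $x\mapsto x^u$ is concave, so
$$\sum_{n\ge1}\frac{u^n\|m_n\|^2}{n!}=\iint e^{u\gamma_0}\,d\pi_i\,d\pi_i-1\le e^{ua_i}-1.\tag{S2}$$
The same holds for $m_n'$ and $a_j$. Let $u,v\in[0,1]$ satisfy $uv=r^2$. By (S1), the Cauchy–Schwarz inequality and (S2),
$$e^{\Gamma_{k,ij}}-1\le\sum_{n\ge1}\frac{u^{n/2}\|m_n\|\;v^{n/2}\|m_n'\|}{n!}\le\sqrt{(e^{ua_i}-1)(e^{va_j}-1)}.$$
By symmetry we may suppose $a=a_i\ge b=a_j$. If $b>0$ and $b\ge r^2a$, take $u=r\sqrt{b/a}$ and $v=r\sqrt{a/b}$, which are both at most one. Otherwise take $u=r^2$ and $v=1$. In each case we obtain $\Gamma_{k,ij}\le\Psi_r(a,b)$.

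*Attainment.* In (2), let $\{U_t\}$ be $\mathrm{AR}(1)$ with coefficient $r^{1/k}$, and let $\phi=\sqrt a$ on $R_i$. Taking $\phi=\pm\sqrt b$ on $R_j$ gives $\Gamma_{k,ij}=\pm r\sqrt{ab}$.

If $b<r^2a$, take instead $\phi=r\sqrt a$ on a piece of $R_j$ of mass
$$\lambda=\{(e^b-1)/(e^{r^2a}-1)\}^{1/2}<1,$$
and $\phi=0$ on the rest of $R_j$. Then $e^{a_j}-1=\lambda^2(e^{r^2a}-1)$ and $e^{\Gamma_{k,ij}}-1=\lambda(e^{r^2a}-1)$. Hence $a_j=b$ and $\Gamma_{k,ij}=\Psi_r(a,b)$.

*Corollary 1.* If $\tau\le0$, the lower bound says that $q_{k,ij}\le r_k$. Suppose $\tau>0$. The function $r\mapsto\Psi_r(a,b)$ is continuous and strictly increasing, and it equals $b$ at $r=\sqrt{b/a}$. Solving $\Psi_r(a,b)=\tau$ gives $r=q_{k,ij}$, so the upper bound says that $q_{k,ij}\le r_k$.

If $q_{k,ij}<1$, one of the models above has the same $(a_i,a_j,\Gamma_{k,ij})$ and maximal correlation $q_{k,ij}$. If $q_{k,ij}=1$, the given model already has $r_k=q_{k,ij}$. So no larger lower bound is valid. ∎

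### S.2 Proof of Theorem 2

Write $r=r_k$. For a pair of bins, let $a\ge b$ be the two dispersions. By Theorem 1, $\Gamma_{k,ij}^2\le r^2ab$ unless $0<b<r^2a$ and $\Gamma_{k,ij}>0$. In that exceptional case
$$0<\Gamma_{k,ij}\le\log(1+xy),\qquad x=\sqrt{e^{r^2a}-1}\;>\;y=\sqrt{e^b-1}.\tag{S3}$$

*Part 1.* There are no exceptional pairs, so $\|\Gamma_k\|_F^2\le r^2(\sum_ja_j)^2$.

*Part 2.* Since $(1+xy)^2\le(1+x^2)(1+y^2)$, (S3) gives $\Gamma_{k,ij}\le(r^2a+b)/2$. The square of this bound is $r^2ab+(r^2a-b)^2/4\le r^2ab+r^4a^2/4$. Diagonal pairs are never exceptional. Therefore
$$\|\Gamma_k\|_F^2\le r^2\Big(\sum_ja_j\Big)^2+\frac{r^4}{4}\sum_{i\ne j}(a_i^2+a_j^2)\le\Big(r^2+\frac{d-1}{2}r^4\Big)\Big(\sum_ja_j\Big)^2.$$

For sharpness, let $\theta=\theta_k$ in (2) and put $\phi=\sqrt L$ on $R_1$. In every other bin, put $\phi=\theta\sqrt L$ on a piece of mass $\lambda=e^{-\theta^2L/2}$ and $\phi=0$ elsewhere. Then $a_1=L$ and $\Gamma_{k,11}=\theta L$. For $j\ge2$,
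$$a_j=\log\{1+\lambda^2(e^{\theta^2L}-1)\}\le\log2,$$
$$\Gamma_{k,1j}=\Gamma_{k,j1}=\log(1-\lambda+\lambda e^{\theta^2L})\ge\theta^2L/2.$$
Hence $\liminf_{L\to\infty}\rho_k^2\ge\theta^2+(d-1)\theta^4/2$.

*Part 3.* In (S3) we have $x/y\ge1$, so concavity of the logarithm gives
$$\log(1+xy)\le(x/y)\log(1+y^2)=bx/y.$$
The function $\kappa$ is increasing and at least one on $[0,\infty)$. Thus, for an exceptional pair,
$$\Gamma_{k,ij}^2\le r^2ab\,\frac{\kappa(r^2a)}{\kappa(b)}\le r^2ab\,\{1+\kappa(r^2a)-\kappa(b)\}\le r^2ab\,\{1+\kappa(r^2a)-\kappa(r^2b)\}.$$
The last bound holds for the other pairs as well.

Let $Z$ and $Z'$ be independent, each equal to $\kappa(r^2a_j)$ with probability $a_j/\operatorname{tr}\Gamma_0$. Summing over pairs gives $\rho_k^2\le r^2(1+E|Z-Z'|)$. Since $1\le Z\le\kappa(r^2a_{\max})$,
$$E|Z-Z'|=2\int P(Z\le z)P(Z>z)\,dz\le\tfrac12\{\kappa(r^2a_{\max})-1\}.$$
This proves the inequality. The bound $\{1+\kappa(\sigma^2)\}/2$ follows from $r\le1$ and $a_{\max}\le\sigma^2$.

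For sharpness, write $\kappa=\kappa(\sigma^2)$ and $\lambda=\{(d-1)\kappa\}^{-1/2}$. Put $\phi=\sigma$ on $R_1$ and on a piece of mass $\lambda$ in every other bin, and $\phi=0$ elsewhere. For $i,j\ge2$,
$$\Gamma_{0,11}=\sigma^2,\qquad\Gamma_{0,1j}=\log(1+\lambda\sigma^2\kappa),\qquad\Gamma_{0,ij}=\log(1+\lambda^2\sigma^2\kappa).$$
As $d\to\infty$, $\operatorname{tr}\Gamma_0\to2\sigma^2$ and $\|\Gamma_0\|_F^2\to2\sigma^4(1+\kappa)$, so $\rho_0^2\to(1+\kappa)/2$. For each fixed $d$, $\rho_k\to\rho_0$ as the autoregressive coefficient tends to one. ∎

### S.3 Proof of Theorem 3 and Corollary 2

The following lemma adapts the factorization of nonnegative diagonally dominant matrices (Kaykobad, 1987).

**Lemma.** *Let $D_0,\dots,D_K$ be $d\times d$ matrices with positive entries and $D_0$ symmetric. Suppose that, off the diagonal of $D_0$,*
$$c_{k,ij}:=\frac{D_{k,ij}}{\sqrt{D_{0,ii}D_{0,jj}}}<\frac{1}{2d(K+1)}.\tag{S4}$$
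*Let $Q_j\subset R_j$ have positive mass. For every sufficiently large $V$ there is a centered, stationary, $K$-dependent Gaussian field that vanishes outside $Q=\bigcup_jQ_j$ and whose autocovariances satisfy*
$$\iint(e^{\gamma_k}-1)\,d\pi_i\,d\pi_j=D_{k,ij},\qquad0\le k\le K.$$
*Its variance is $\log(1+V)$ on a set of measure $O(V^{-1/2})$ and zero elsewhere.*

*Proof.* Consider each triple $(k,i,j)$ with $1\le k\le K$, or with $k=0$ and $i<j$. Give it its own Gaussian white noise $\{Z_t\}$ of variance $\log(1+V)$, independent of all the others. Let the field equal $Z_t$ on a piece of $Q_i$ of mass $(c_{k,ij}D_{0,ii}/V)^{1/2}$. Let it equal $Z_{t-k}$ on a piece of $Q_j$ of mass $(c_{k,ij}D_{0,jj}/V)^{1/2}$. For large $V$ all pieces can be chosen disjoint.

The integrand $e^{\gamma_k}-1$ equals $V$ where the two field values are the same noise variable, and zero otherwise. So this pair of pieces contributes $D_{k,ij}$ to position $(k,i,j)$, and also to $(0,j,i)$ if $k=0$. Its only other contributions at nonnegative lags are $c_{k,ij}D_{0,ii}$ to $(0,i,i)$ and $c_{k,ij}D_{0,jj}$ to $(0,j,j)$.

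Each bin contains at most $2d(K+1)$ pieces. By (S4), the total at $(0,i,i)$ therefore falls short of $D_{0,ii}$ by some $\Delta_i>0$. Add a piece of $Q_i$ of mass $(\Delta_i/V)^{1/2}$ that carries a further independent white noise of the same variance, and set the field to zero elsewhere. The pieces have total measure $O(V^{-1/2})$ because $\nu$ is bounded away from zero. ∎

*Part 1 of Theorem 3.* Condition C1 follows from Theorem 1, since $\Psi_r(a,b)\le(a+b)/2$. For C2, take $S_{k,ij}=\iint\gamma_k\,d\pi_i\,d\pi_j$. These are the autocovariances of the bin averages $\int G_t\,d\pi_j$, and $\Gamma_{k,ij}\ge S_{k,ij}$ by Jensen's inequality.

*Part 2.* Replacing $S_k$ by $\alpha^{|k|}S_k$, with $\alpha<1$ close to one, gives another autocovariance sequence and preserves the strict inequalities. So we may assume $S_k\to0$. Let $\{\mathbf W_t\}$ be a centered Gaussian series with these autocovariances. Define
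$$D_{k,ij}=e^{LT_{k,ij}}-1-(1-\varepsilon)^2\big(e^{LS_{k,ij}}-1\big).$$
At $\varepsilon=0$, strictness in C2 shows that $D_{k,ij}$ is positive and equals $e^{LT_{k,ij}}\{1-o(1)\}$ as $L\to\infty$. Strictness in C1 then gives (S4) for all large $L$. For any such $L$, positivity and (S4) persist for small $\varepsilon>0$.

Choose sets $Q_j$ of mass $\varepsilon$. Let the centered field be $\sqrt L\,W_{tj}$ on $R_j\setminus Q_j$. On $Q$, use the field of the Lemma, independent of $\{\mathbf W_t\}$. This model satisfies A1 and A2, and
$$e^{\Gamma_{k,ij}}-1=(1-\varepsilon)^2\big(e^{LS_{k,ij}}-1\big)+D_{k,ij}=e^{LT_{k,ij}}-1.$$

*Part 3.* Conditions C1 and C2 define a convex cone. Its slice $\operatorname{tr}T_0=1$ is closed. Indeed, on this slice $\operatorname{tr}S_0\le1$, so the sequences $\{S_k\}$ are uniformly bounded, and point-wise limits of autocovariance sequences are autocovariance sequences.

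By part 1, the slice contains every normalized sequence. Conversely, take a point of the slice, add $\eta>0$ to every entry, and add a further $\eta$ to the diagonal of $T_0$. All inequalities become strict. Apply part 2 and let $\eta\to0$. ∎

*Proof of Corollary 2.* For $0<\delta<1$, let $T_0$ have diagonal $(1,\delta,\dots,\delta)$ and off-diagonal entries $\delta/2$. Let $M_{ij}=(T_{0,ii}+T_{0,jj})/2$. As $\delta\to0$,
$$\|M\|_F/\operatorname{tr}T_0\to\sqrt{(d+1)/2}.$$
So for small $\delta$ there are $t_k\in(0,1)$ such that $T_k=t_kM$ satisfies $\|T_k\|_F/\operatorname{tr}T_0=x_k$. These matrices have positive entries and satisfy C1 strictly.

Choose small sets $Q_j\subset R_j$ of positive mass. With $\gamma_k$ the autocovariances of the given model, put
$$D_{k,ij}=e^{LT_{k,ij}}-1-\iint_{(R\setminus Q)^2}(e^{\gamma_k}-1)\,d\pi_i\,d\pi_j.$$
The integral does not depend on $L$, so the Lemma applies for large $L$. Keep the given centered field outside $Q$, use an independent field from the Lemma on $Q$, and keep $\nu$ unchanged. The new model has $\Gamma_k=LT_k$ for $0\le k\le K$, and hence $\rho_k=x_k$.

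Uniformly in $k$, the change in $\gamma_k$ in the $L^2$ norm and the change in $v_0$ in the $L^1$ norm are both
$$O(|Q|^{1/2})+O\{V^{-1/2}\log(1+V)\}.$$
Taking $|Q|$ small and then $V$ large completes the proof. ∎

### S.4 Proof of Theorem 4

*Necessity.* For $d=1$, $F$ is the cumulant generating function of a bounded variable. It is therefore continuous and convex, with $F(0)=0$. The power series of $e^{F(\theta)}$ has the nonnegative coefficients $\|m_n\|^2/n!$ of Section S.1, so $F(-\theta)\le F(\theta)$ for $\theta\ge0$. These properties pass to uniform limits of the functions $F/F(1)$.

*Sufficiency.* Let $\psi$ satisfy the conditions, and define
$$J(\beta)=\max_{|\theta|\le1}\{\beta\theta-\psi(\theta)\},\qquad\beta_0=\psi'(0+).$$
For $\theta\ge0$ we have $\psi(\theta)\ge\{\psi(\theta)+\psi(-\theta)\}/2\ge0$, so $\beta_0\ge0$. The function $J$ is convex and nonnegative, and $J(\beta_0)=0$. In particular, it is nonincreasing on $(-\infty,\beta_0]$. We also need
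$$J(-\beta)\le J(\beta)\quad\text{and}\quad J(0)\le J(\beta)/2,\qquad\text{for }\beta<-\beta_0.\tag{S5}$$
For the first inequality, note that $-\beta>\beta_0$, so the maximum defining $J(-\beta)$ is attained at some $\theta\ge0$. At that point $-\beta\theta-\psi(\theta)\le\beta(-\theta)-\psi(-\theta)\le J(\beta)$. For the second, convexity gives $J(0)\le J(\beta)\,\beta_0/(\beta_0-\beta)$.

Fix $\eta\in(0,1)$. Since $\psi(\theta)=\sup_\beta\{\beta\theta-J(\beta)\}$ on the compact interval $[-1,1]$, there is a finite set $\mathcal B$ containing $\beta_0$ such that
$$\max_{\beta\in\mathcal B}\{\beta\theta-J(\beta)\}\ge\psi(\theta)-\eta\quad\text{for all }\theta\in[-1,1].$$
Take orthonormal vectors $\mathbf e$, $\mathbf e'$ and $\mathbf e_\beta$ for $\beta\in\mathcal B$, and let $\mathbf g=\sqrt{\beta_0}\,\mathbf e$. To each $\beta\in\mathcal B$ we attach one or two vectors $\mathbf h$, with costs $I(\mathbf h)\ge0$.

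- **Type 1**, for $|\beta|\le\beta_0$: the vector $\sqrt{\beta_0}(\mathbf e\cos\omega+\mathbf e'\sin\omega)$, where $\omega\in[0,\pi]$ and $\beta_0\cos\omega=\beta$. Its cost is $J(\beta)$. For $\beta=\beta_0$ this is $\mathbf g$, with cost zero.
- **Type 2**, for $\beta>\beta_0$: the vector $\mathbf g+\sqrt{\beta-\beta_0}\,\mathbf e_\beta$, with cost $J(\beta)/2$.
- **Type 3**, for $\beta<-\beta_0$: the two vectors $\pm\sqrt{-\beta}\,\mathbf e_\beta$, each with cost $J(\beta)/2$.

We claim that every pair of these vectors satisfies
$$J(\mathbf h^T\mathbf h')\le I(\mathbf h)+I(\mathbf h').\tag{S6}$$
There are four cases.

1. Two vectors of type 1, attached to $\beta$ and $\beta'$, have inner product in $[\min(\beta,\beta'),\beta_0]$, where $J$ is nonincreasing.
2. A type 1 vector attached to $\beta$ has inner product $\beta$ with every type 2 vector.
3. A type 2 vector attached to $\beta$ has inner product $\beta$ with itself, and $\beta_0$ with any other type 2 vector.
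4. A type 3 vector attached to $\beta$ has inner product $\beta$ with its opposite, $-\beta$ with itself, and zero with all other vectors. The last two possibilities are covered by (S5).

Moreover, each $\beta\in\mathcal B$ is the inner product of a pair with total cost exactly $J(\beta)$. This pair is $(\mathbf h,\mathbf g)$ for type 1, $(\mathbf h,\mathbf h)$ for type 2, and $(\mathbf h,-\mathbf h)$ for type 3. Together with (S6), this shows that
$$\chi(\theta)=\max_{\mathbf h,\mathbf h'}\{\theta\,\mathbf h^T\mathbf h'-I(\mathbf h)-I(\mathbf h')\}$$
satisfies $\psi-\eta\le\chi\le\psi$ on $[-1,1]$.

Now cut every bin into pieces labelled by the vectors $\mathbf h$, with masses proportional to $e^{-LI(\mathbf h)}$. The normalizing sum lies between one and the number of vectors. On each piece labelled $\mathbf h$, let the centered field be $\sqrt L\,\mathbf h^T\mathbf U_t$. Here the coordinates of $\mathbf U_t$ are independent standardized Gaussian series with autocorrelations $\theta_k$.

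This model is separable, and all entries of $F(\theta)$ are equal. Their common value is $L\chi(\theta)+O(1)$ as $L\to\infty$, uniformly in $\theta$. Hence
$$F_{11}/F_{11}(1)\to\chi/\chi(1)\ \text{uniformly},\qquad\rho_k=|F_{11}(\theta_k)|/F_{11}(1).$$
Since $\chi/\chi(1)\to\psi$ uniformly as $\eta\to0$, both assertions follow. ∎

### S.5 Proof of Theorem 5

*Part 1.* Write $\theta=\theta_k\in[0,1]$ and $\ell=f(\theta\sigma^2)/f(\sigma^2)$. We first show that
$$f(\theta x)\ge\ell f(x)\quad\text{for all }x\le\sigma^2.\tag{S7}$$
For $x>0$, the ratio $f(\theta x)/f(x)$ equals $E(\theta^N)$, where $N$ is a Poisson variable with parameter $x$ conditioned on $N\ge2$. This family has monotone likelihood ratios, so the ratio is nonincreasing in $x$. This proves (S7) for $x>0$, and it also shows that $\ell\le\theta^2$. For $x\le0$,
$$f(\theta x)=\theta^2x^2\int_0^1(1-u)e^{u\theta x}\,du\ge\theta^2f(x)\ge\ell f(x).$$

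Since $\gamma_0\le\sigma^2$, $B_{jj}\ge0$ and $\theta\ge\ell$, (S7) gives
$$e^{\Gamma_{k,jj}}-1=\theta B_{jj}+\iint f(\theta\gamma_0)\,d\pi_j\,d\pi_j\ge\ell\,(e^{a_j}-1).$$
By concavity of the logarithm, $\Gamma_{k,jj}\ge\ell a_j$. Therefore
$$\rho_k\ge\ell\,\frac{(\sum_ja_j^2)^{1/2}}{\sum_ja_j}\ge\frac{\ell}{\sqrt d}.$$

For sharpness, give each bin its own independent standardized Gaussian series with autocorrelations $\theta_k$. Multiply it by $\sigma$ on a piece of mass $\varepsilon<1/2$, and by $-\varepsilon\sigma/(1-\varepsilon)$ on the rest of the bin. Then $B=0$, the matrices $\Gamma_k$ are diagonal, and
$$\Gamma_{k,jj}=\varepsilon^2f(\theta_k\sigma^2)+O(\varepsilon^3).$$
Thus $\rho_k\to\ell/\sqrt d$ as $\varepsilon\to0$.

*Part 2.* By A2, $\theta_k\to0$. Taylor expansion gives $F(\theta)=\theta B+O(\theta^2)$. This settles the case $B\ne0$, with $c=\|B\|_F/\operatorname{tr}\Gamma_0$. If $B=0$, then
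$$F_{ij}(\theta)=\frac{\theta^2}{2}\iint\gamma_0^2\,d\pi_i\,d\pi_j+O(|\theta|^3).$$
These integrals cannot all vanish, because $\operatorname{tr}\Gamma_0>0$. ∎
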